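# On the Stopping Time of the Subspace Constrained Mean Shift with the Gaussian Kernel

Claude

*Autonomous unpublished manuscript*

## Abstract

The subspace constrained mean shift (SCMS) algorithm estimates $d$-dimensional principal curves and surfaces from data in $\mathbb R^D$. Its steps are known to tend to zero, and the proof of this fact shows that it stops within $O(\epsilon^{-2})$ iterations for a threshold $\epsilon$. We study when this bound can be improved for the Gaussian kernel, allowing constants to depend on the data and on a bounded set of initial points.

For curves and almost every sufficiently large data set, we improve the bound to $O(\epsilon^{-1})$. This order is attained on an open set of data sets. For $d\ge4$ and $D\ge d+3$, we construct an open set of data sets on which the worst case has order exactly $\epsilon^{-2}$, and on which the density values converge arbitrarily slowly from suitable initial points. Finally, the variation of the algorithm based on nearest data points is shown to converge for every data set and every dimension, and to stop within $O(\epsilon^{-p})$ iterations for a data-dependent $p<2$.

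*Keywords:* Subspace constrained mean shift, principal curves, principal surfaces, stopping criteria, rate of convergence.

## 1. Introduction

Principal curves and surfaces describe data that concentrate near a low-dimensional set. They were introduced by Hastie and Stuetzle [1]. Ozertem and Erdogmus [2] defined them instead as ridges of a probability density, and proposed to compute them with the SCMS algorithm, a projected form of the mean shift (MS) algorithm [3].

Aliyari Ghassabeh, Linder and Takahara [4] proved that, from any initial point, the density values along an SCMS sequence increase and converge, while the steps and the projected gradients tend to zero. Thus the usual stopping criteria are eventually met. Later rates of convergence are local. Zhang and Chen [5] obtained linear convergence near a ridge that satisfies eigengap, curvature and smoothness conditions. Qiao [6] obtained it near a ridge on which the linearized iteration is strictly stable. Modified algorithms are studied in [7] and [8].

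For the MS algorithm, global convergence and rates follow from the Łojasiewicz gradient inequality [9]. That inequality fails in general for projected gradients [10], so the argument does not carry over to SCMS.

This paper gives a quantitative form of the result of [4] for the Gaussian kernel, with no assumption that the initial point is near the ridge or that the ridge is stable. The answer depends on the ridge dimension. On generic, sufficiently large data sets, the optimal bound on the stopping time has order $\epsilon^{-1}$ for curves and $\epsilon^{-2}$ when $d\ge4$ and $D\ge d+3$. We also prove convergence, with a better bound than $\epsilon^{-2}$, for one of the variations proposed in [4].

## 2. Ridges of a Kernel Density Estimate

Let $x_1,\dots,x_n\in\mathbb R^D$ be the data. After rescaling, the bandwidth is one and the density estimate is

$$\hat f(y)=\frac{1}{n(2\pi)^{D/2}}\sum_{i=1}^n e^{-\|y-x_i\|^2/2}.$$

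Put $\ell=\log\hat f$, $g=\nabla\ell$ and $H=\nabla^2\ell$. Give $x_i$ a probability proportional to $e^{-\|y-x_i\|^2/2}$. Then $y+g(y)$ is the weighted mean of the data and $I+H(y)$ is their weighted covariance. In particular, $g$ is the mean shift vector, $H$ is bounded, and $H\succeq-I$. The local inverse covariance matrix of [2] is $-H$.

Fix $1\le d<D$. Let $T(y)$ be the orthogonal projection onto the span of $D-d$ orthonormal eigenvectors belonging to the smallest eigenvalues of $H(y)$. If $T(y)$ is unique, we say that there is an *eigengap* at $y$. Otherwise any choice is allowed. We call $y$ a *ridge point* if $T(y)g(y)=0$ for some choice. No sign condition is placed on the eigenvalues.

## 3. The Subspace Constrained Mean Shift Algorithm

Starting from $y_1$, the algorithm computes

$$y_{j+1}=y_j+\Delta_j,\qquad \Delta_j=T(y_j)g(y_j).\tag{1}$$

We call a finite or infinite sequence satisfying (1) a *run*. The algorithm stops when $\|\Delta_j\|<\epsilon$. The other criterion in [4] uses the norm of the projected gradient of $\hat f$, which equals $\hat f(y_j)\|\Delta_j\|$. Our orders of magnitude therefore apply to both criteria.

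Since $g(y_j)^T\Delta_j=\|\Delta_j\|^2$, Taylor's formula gives

$$\tfrac12\|\Delta_j\|^2\le\ell(y_{j+1})-\ell(y_j)\le C\|\Delta_j\|^2.\tag{2}$$

The left inequality is the Gaussian counterpart of the estimate behind Proposition 2 of [4]. Both inequalities hold for any orthogonal projection in (1).

By a *region* we mean a closed ball or a superlevel set $\{\ell\ge c\}$. Superlevel sets are compact, and runs never leave them. For a region $K$, let $N_K(\epsilon)$ be the largest number of steps of length at least $\epsilon$ in a finite run contained in $K$. This bounds the stopping time, and it also counts long steps that come after a short one. By (2),

$$\sum_j\|\Delta_j\|^2<\infty,\qquad N_K(\epsilon)=O(\epsilon^{-2}).\tag{3}$$

Constants may depend on the data and on $K$, but not on the run or on $\epsilon$.

## 4. Stopping Time of the SCMS Algorithm

Our first result improves (3) for principal curves. All proofs are in the Appendix.

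**Proposition 1.** *Let $d=1$ and $D\ge2$, and use the Gaussian kernel.*

(i) *If $n\ge\binom{D+4}{4}+D$, then for Lebesgue almost every data set and every region $K$,*
$$N_K(\epsilon)=O(\epsilon^{-1}).$$

(ii) *For arbitrarily large $n$ there is a nonempty open set of data sets on which this order is attained: for every small $\epsilon$, some run in a fixed ball begins with at least $c/\epsilon$ steps of length at least $\epsilon$, where $c>0$.*

(iii) *For any data set that has an eigengap at all but finitely many ridge points of a region $K$, there is $p<2$ such that $N_K(\epsilon)=O(\epsilon^{-p})$.*

The exponent in (iii) must depend on the data, even in the plane.

**Proposition 2.** *For the Gaussian kernel and any $1\le d<D$ and $p<2$, there are a data set and a ball $K$ with an eigengap throughout $K$ such that, for every small $\epsilon$, some run in $K$ begins with at least $\epsilon^{-p}$ steps of length at least $\epsilon$.*

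For surfaces, a single data set can rule out every improvement of (3). In fact, its step lengths can be prescribed.

**Proposition 3.** *Let $d\ge2$ and $D\ge d+3$, and use the Gaussian kernel. There are a data set, a ball $K$ and constants $\delta,C>0$ with the following property. If $a_j>0$, $\sum_ja_j^2\le\delta$ and $|a_{j+1}/a_j-1|\le\delta$ for all $j$, then some run in $K$, with an eigengap at every iterate, satisfies*

$$C^{-1}a_j\le\|\Delta_j\|\le Ca_j\qquad(j\ge1).$$

*If $d\ge4$, the data sets with this property contain a nonempty open set, for arbitrarily large $n$.*

**Corollary 1.** *On each data set of Proposition 3 the following hold.*

(i) *The largest stopping time among runs in $K$ has order exactly $\epsilon^{-2}$.*

(ii) *Given a positive nonincreasing sequence $b_j$, some run has $\|\Delta_j\|\ge b_j$ for all large $j$ if and only if $\sum_jb_j^2<\infty$.*

(iii) *Given any positive sequence $r_j\to0$, some run has $\lim_i\hat f(y_i)-\hat f(y_j)\ge r_j$ for all large $j$.*

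**Remarks.**

(a) For the stated $n$, Proposition 1(i) holds with probability one for an independent sample from any density. It covers every initial point and requires no eigengap.

(b) The lower bounds use specially chosen initial points, which need not be data points. The runs in Proposition 3 converge to points without an eigengap, so they do not conflict with [5] or [6].

(c) Proposition 1(iii) uses Wang's idea [11] of applying Ax's theorem to Gaussian mixtures; see also [12]. Proposition 3 uses the itinerary of a chaotic variable to steer slow variables, a method known from slow-fast systems [13].

## 5. The Nearest Neighbor Variation

Following [14], the authors of [4] also formed the projection from the covariance matrix of the $\kappa$ data points nearest to $y_j$. This is the variation called Cov. 1 there. Only finitely many such matrices exist. Once eigenvectors are fixed for each of them, only finitely many projections occur.

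**Proposition 4.** *Use the Gaussian kernel with any data set, and let $\mathcal T$ be a finite set of orthogonal projections. Replace $T(y_j)$ in (1) by an arbitrary sequence $T_j\in\mathcal T$. Then every infinite run converges. Moreover, for each region $K$ there is $p<2$ such that $N_K(\epsilon)=O(\epsilon^{-p})$, uniformly over the sequences $T_j$.*

On the data sets of Proposition 3, this variation thus has a strictly smaller worst-case exponent than the original algorithm.

## 6. Discussion

For the Gaussian kernel, the guarantee of [4] improves quadratically for principal curves on generic, sufficiently large data sets. It cannot be improved, even generically, when $d\ge4$ and $D\ge d+3$. We have not determined the generic order for the other pairs $(d,D)$ with $d\ge2$. Other kernels and explicit constants are also left for future work.

## Appendix

### Preliminaries

The *energy* of a finite run is $\sum_j\|\Delta_j\|^2$. By (2), it is uniformly bounded over runs in $K$. Let $E(\epsilon)$ be the part contributed by steps of length at most $\epsilon$. Grouping the steps into dyadic ranges shows that, for $0<\delta\le1$,

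$$E(\epsilon)\le C\epsilon^\delta\ \text{ for all runs in $K$ and all small }\epsilon\quad\Longrightarrow\quad N_K(\epsilon)=O(\epsilon^{\delta-2}).\tag{4}$$

"Definable" means globally subanalytic. This class contains the semialgebraic sets and the restrictions of analytic functions to compact boxes, and it is closed under first-order definitions. We use the following facts [15].

- A definable set is a finite union of connected analytic manifolds. If it is infinite, it contains a nonconstant analytic arc. A definable function is analytic on the pieces of such a partition and has finitely many critical values on each piece.
- In a definable family the number of connected components is bounded. If a definable subset of $\mathbb R^k\times\mathbb R^D$ has dimension at most $k$, almost all its fibers over $\mathbb R^k$ are finite. If its dimension is smaller, almost all are empty.
- A definable function of $t>0$ either vanishes for small $t$ or is asymptotic to $ct^q$, with $c\ne0$, as $t\to0$.

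**Lemma 1** (after [11]). *Let $y(t)$ be an analytic arc. If its coordinates are algebraic over the field $\mathbb F$ generated over $\mathbb R$ by the functions $e^{x_i^Ty(t)}$, then it is constant.*

*Proof.* Ax's theorem [16] states that if $q\ge1$ analytic functions on an interval are linearly independent over $\mathbb Q$ modulo constants, then they and their exponentials generate a field of transcendence degree at least $q+1$. Take a maximal such family among the $x_i^Ty(t)$, of size $q$. Then $\mathbb F$, and hence $\mathbb F(y)$, has transcendence degree at most $q$. So $q=0$, $\mathbb F=\mathbb R$, and $y$ is constant. □

Along any arc, the entries of $y+g$, $H$ and $\nabla^3\ell$ belong to $\mathbb F$.

The next lemma is a version of the existence of averaging sets [17]. The *$k$-jet* of a function means its derivatives of orders $1,\dots,k$.

**Lemma 2.** *Every $k$-jet at $0$ that is sufficiently close to that of a given linear function is the $k$-jet of $\ell$ for some data set.*

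*Proof.* Let $\nu(x)=(x^\beta e^{-\|x\|^2/2})_{|\beta|\le k}$. Up to a positive factor, $\sum_i\nu(x_i)$ lists the derivatives of $e^{\ell(y)+\|y\|^2/2}$ at $0$ of orders $0,\dots,k$. For a linear function in place of $\ell$, these derivatives are Gaussian moments. They lie in the interior of the convex cone $\mathcal C$ generated by $\nu$, because a nonzero nonnegative polynomial has positive Gaussian integral. It suffices to show that each interior point $s$ of $\mathcal C$ has a positive multiple in the set $\mathcal S$ of finite sums $\sum_i\nu(x_i)$.

No nonzero polynomial times $e^{-\|x\|^2/2}$ is constant. So the partial derivatives of $\nu$ span the whole space, and $\mathcal S$ contains a ball $B(s_0,r)$. Choose a rational $t>0$ with $s-ts_0$ in the interior of $\mathcal C$. Rational approximation of the coefficients gives $s-ts_0=s_1/m+e$, where $s_1\in\mathcal S$, $\|e\|<tr$, and $m$ and $mt$ are positive integers. Then $ms=s_1+mt(s_0+e/t)\in\mathcal S$. □

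Repeating all data points equally often leaves $\ell$ unchanged, so $n$ can be taken arbitrarily large.

### Proof of Proposition 1

Let $\lambda$ be the largest eigenvalue of $H$, and put $S=\lambda I-H\succeq0$ and $\varrho=Sg$. For every choice of $T$, the step $\Delta=Tg$ satisfies $\varrho=S\Delta$. The set $Z$ of ridge points is $\{\varrho=0\}$. Write $H'[g]$ for the derivative of $H$ in the direction $g$. Where $\lambda$ is simple, define

$$M=T(SH-H'[g])T,\qquad A=M+2S,\qquad J=T+S^\dagger M,\tag{5}$$

where $\dagger$ denotes the pseudoinverse. A superscript $+$ denotes evaluation at $y+\Delta$.

By the symmetry of third derivatives, $d\varrho(\Delta)=(SH-H'[g])\Delta+d\lambda(\Delta)g$. Apply $T$, and use $Tg=\Delta$ and $(I-T)\varrho^+=(T^+-T)\varrho^+=O(\|\Delta\|^2)$. Near a ridge point with simple $\lambda$, this gives

$$\varrho^+-\varrho=M\Delta+O(\|\Delta\|^2),\quad \varrho^++\varrho=A\Delta+O(\|\Delta\|^2),\quad \Delta^+=J\Delta+O(\|\Delta\|^2).\tag{6}$$

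On the range of $T$, the matrix $J$ is self-adjoint for the inner product given by $S$. It is therefore diagonalizable with real eigenvalues. It has the eigenvalue $1$ or $-1$ exactly when $M$ or $A$, respectively, is singular on that range.

If $M$ is invertible on that range at a ridge point, the implicit function theorem shows that $Z$ is locally a curve transverse to the range of $T$, and that $\operatorname{dist}(y,Z)=O(\|\Delta\|)$. If also $g\ne0$, then $\ell$ is a regular parameter on this curve.

**Part (i).** *Step 1: generic properties.* Almost every data set has the following properties.

- **(G1)** Each ball contains only finitely many ridge points at which $g=0$, or $\lambda$ is multiple, or $J$ has an eigenvalue $\pm1$.
- **(G2)** At a ridge point with multiple $\lambda$, we have $g\ne0$, and $M$ and $A$ are invertible on $g^\perp$. Here they are defined by (5) with $T$ the projection onto $g^\perp$.
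- **(G3)** At any other ridge point, $J$ has at most one eigenvalue in $\{1,-1\}$, counted with multiplicity. If it is $-1$, then $g\ne0$ and this eigenvalue has nonzero derivative along $Z$.

To see this, count semialgebraic conditions in the space of 4-jets. Ridge jets with $\lambda$ of multiplicity $m$ have codimension $m(m+1)/2-1+D-m$. This equals $D-1$ for $m=1$ and is at least $D$ otherwise.

If $g\ne0$, the third derivatives make $M$ an arbitrary symmetric matrix on $g^\perp$. Singularity of $M$ or $A$ thus adds one condition, and two eigenvalues in $\{1,-1\}$ add at least two. The condition $g=0$ has codimension $D$, and a multiple $\lambda$ or an eigenvalue $\pm1$ then adds a condition on $H$.

Finally, let $e$ be an eigenvector of $J$ for a simple eigenvalue $-1$, and let $t$ be tangent to $Z$. The derivative of that eigenvalue along $t$ is $-\nabla^4\ell[g,t,e,e]/(e^TSe)$ plus terms determined by the 3-jet. Its vanishing is one more condition. Hence the jets in (G1) have codimension at least $D$, and those violating (G2) or (G3) have codimension at least $D+1$.

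The 4-jet of $\ell$ at $y$ is an analytic function of $(x_i-y)_{i\le n}$. Where this function is not a submersion, neither is $\sum_i\nu(x_i-y)$, with $k=4$ in the definition of $\nu$. Then there is a nonzero polynomial $P$ of degree at most four such that every $x_i-y$ is a critical point of $P(x)e^{-\|x\|^2/2}$. For fixed $P$, this is a nontrivial algebraic condition on each of the $n$ points. Such configurations therefore have codimension at least $n-\binom{D+4}{4}+1\ge D+1$.

So the codimension bounds $D$ and $D+1$ also hold in the space of pairs (data, $y$). Taking fibers over the data, in countably many bounded boxes, proves (G1)–(G3).

*Step 2: a local bound.* We show that each $p\in K$ has a neighborhood in which all runs satisfy $E(\epsilon)=O(\epsilon)$. Below, $o(1)$ denotes a quantity made small by shrinking the neighborhood. If $p\notin Z$, nearby steps are bounded below and there is nothing to prove.

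Suppose that $p\in Z$ and $\lambda(p)$ is multiple. Let $P(y)$ project onto $g(y)^\perp$, and put $r=-PHg$. This function is smooth near $p$. Since $Hg=H\Delta+\lambda(g-\Delta)$, we have $r=PS\Delta$ for every choice of $T$. Also $\Delta=P\Delta+O(\|\Delta\|^2)$ and $dr(p)=P(SH-H'[g])$. With matrices evaluated at $p$, it follows that

$$r^+-r=M\Delta+o(\|\Delta\|),\qquad r^++r=A\Delta+o(\|\Delta\|).$$

Let $Q=r^T(M^\dagger-A^\dagger+\kappa I)r$, where $\kappa>0$ and $\kappa\|S\|\le1$. Then

$$\begin{aligned}Q^+-Q&=2\Delta^TS\Delta+\kappa\big(\|A\Delta\|^2-2(S\Delta)^TA\Delta\big)+o(\|\Delta\|^2)\\&\ge\tfrac\kappa2\|A\Delta\|^2+o(\|\Delta\|^2)\ \ge\ c\|\Delta\|^2.\end{aligned}$$

Since $Q=O(\|\Delta\|^2)$, summing between the first and last steps of length at most $\epsilon$ gives $E(\epsilon)=O(\epsilon^2)$.

Now suppose that $p\in Z$ and $\lambda(p)$ is simple. Split $\Delta$ into its components in the eigenspaces of $J(p)$ with eigenvalues of modulus less than, equal to, and greater than one. Call them stable, neutral and unstable, and measure them in an eigenbasis.

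By (6), $\Delta^+=J(p)\Delta+o(\|\Delta\|)$. If the unstable component is largest, it remains largest and grows geometrically. If the neutral component is largest, the stable one is not largest at the next step. A run therefore has three consecutive phases, possibly empty, dominated by the stable, neutral and unstable components in turn. The steps decay geometrically in the first phase and grow geometrically in the last, so these two contribute $O(\epsilon^2)$ to $E(\epsilon)$.

In the middle phase, let $\mu(y)$ be the simple eigenvalue of $J(y)$ near $\pm1$, with a smooth left eigenvector $l(y)$. Put $\chi_j=l(y_j)\Delta_j$. Then

$$|\chi_j|\asymp\|\Delta_j\|,\qquad \chi_{j+1}=\big(\mu(y_j)+O(|\chi_j|)\big)\chi_j.\tag{7}$$

If $\mu(p)=1$, the numbers $l(p)\Delta_j=(1+o(1))\chi_j$ have one sign, and their sum telescopes. So the phase has bounded length and contributes $O(\epsilon)$.

If $\mu(p)=-1$, put $z_j=\ell(y_j)-\ell(p)$. By (G3) and $\operatorname{dist}(y,Z)=O(\|\Delta\|)$, there is $\kappa\ne0$ such that

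$$\chi_{j+1}^2-\chi_j^2=\big(\kappa z_j+O(z_j^2+|\chi_j|)\big)\chi_j^2.\tag{8}$$

Steps of length at most $\epsilon$ have $|\chi_j|\le C_1\epsilon$. Choose $C_2$ much larger than $C_1$. By (2), the indices with $|z_j|\le C_2\epsilon$ contribute $O(\epsilon)$.

Consider a range $t\le z_j<2t$ or $t\le-z_j<2t$, with $t\ge C_2\epsilon$. Its indices are consecutive, since $z_j$ is nondecreasing. Whenever $|\chi_j|\le2C_1\epsilon$, the factor in parentheses in (8) has a fixed sign and modulus at least $ct$. Also $|\chi_j|/2\le|\chi_{j+1}|\le2|\chi_j|$. Hence the indices in this range with $|\chi_j|\le C_1\epsilon$ form an initial or a final segment of it. Summing (8) over them bounds their energy by $C\epsilon^2/t$. Summing over $t=2^kC_2\epsilon$, $k\ge0$, gives $O(\epsilon)$.

*Step 3: the global bound.* Apart from the points in (G1), $\ell$ is a regular parameter on $Z$. So each level set of $\ell$ meets $Z\cap K$ in a definable set with no arc, which is finite.

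It follows that runs in $K$ of small energy have uniformly small diameter. Otherwise, take runs with energy tending to zero and diameter bounded below. A Hausdorff limit of their polygonal paths would be a connected subset of $Z\cap K$ with more than one point, on which $\ell$ is constant by (2).

Cover $K$ by finitely many neighborhoods from Step 2. There is $e>0$ such that every run of energy less than $e$ lies in one of them. Any run in $K$ splits into $O(1/e)$ such pieces and $O(1/e)$ single steps. Thus $E(\epsilon)=O(\epsilon)$, and (4) proves (i).

**Part (ii).** We describe a model for general $d$, since it is needed again below. Write $y=(u_1,u',w,v)$, where $u=(u_1,u')\in\mathbb R^{D-d}$, $u_1,w\in\mathbb R$ and $v\in\mathbb R^{d-1}$. Near $0$ let

$$\ell_0=w-\frac\tau2\big(\omega(w)u_1^2+\|u'\|^2\big),\qquad \omega'=\omega(\tau\omega-2+\kappa w),\quad\omega(0)=1.\tag{9}$$

For $\tau>0$ there is an eigengap near $0$. To first order in $u$, the range of $T$ is spanned by the $u'$ directions and $\partial_{u_1}+(\omega'/\omega)u_1\partial_w$. Using the symmetry $u\mapsto-u$, we find that the iteration for $\ell_0$ is

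$$\begin{gathered}u_1^+=(-1+\kappa w)u_1+O(\|u\|^3),\qquad u'^+=(1-\tau)u'+O(\|u\|^3),\\(w,v)^+=(w,v)+O(\|u\|^2).\end{gathered}\tag{10}$$

By Lemma 2, any fixed finite jet of $\ell_0$ at $0$ is realized by a data set when $\tau$ is small.

Take $d=1$ and $\kappa=1$, and realize the 4-jet. At the ridge point $p=0$ we have $g\ne0$. One simple eigenvalue of $J$ crosses $-1$ with nonzero derivative along $Z$, and the others have modulus less than one. By the implicit function theorem, such a point $p$ exists for all nearby data sets.

Start at $p+\epsilon e$, where $J(p)e=-e$ and $\|e\|=1$. Then $\Delta_1=-2\epsilon e+O(\epsilon^2)$ and $z_1=O(\epsilon^2)$. There is no unstable component, so (7) and (8) hold while the run is near $p$.

For $j\le c/\epsilon$ with $c$ small, induction gives $|\chi_j/\chi_1|\in[1/2,2]$. Indeed, (2) gives $z_j=O(\epsilon)$, so each step multiplies $\chi_j^2$ by $1+O(\epsilon)$. The run stays near $p$ because $\|y_j-p\|=O(|z_j|+|\chi_j|)$. Replacing $\epsilon$ by a constant multiple proves (ii).

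**Part (iii).** Only finitely many ridge points in $K$ have simple $\lambda$ and $A$ singular on the range of $T$. Otherwise they contain a nonconstant analytic arc. Write $g=tv$ along it, where $v$ is a unit eigenvector for $\lambda$. The entries of $v$, $S$ and $T$ are algebraic over $\mathbb F$, and $t$ is a root of

$$s\longmapsto\det\big(S(2I+H)+vv^T-s\,TH'[v]T\big).$$

This polynomial is nonzero at $s=0$, where the matrix is positive definite. So $t$ and $y=(y+g)-tv$ are algebraic over $\mathbb F$, contrary to Lemma 1.

Partition $Z\cap K$ into analytic manifolds. On each of them $d\|g\|^2=2\lambda\,d\ell$, so the image of $Z\cap K$ under $(\ell,\|g\|^2)$ has dimension at most one. Hence there is a finite nonempty set $\mathcal B\subset\mathbb R$ with the following properties. Over each interval of $\mathbb R\setminus\mathcal B$, that image is a finite disjoint union of analytic graphs $\|g\|^2=\varphi(\ell)$. At the ridge points over these intervals, $\lambda$ is simple, $A$ is invertible on the range of $T$, and $\varphi'(\ell)=2\lambda$. For the last property, we include in $\mathcal B$ the critical values of $\ell$ on the manifolds.

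Near these ridge points, use the nearest graph to define

$$\Psi=\varphi(\ell)-\|g\|^2-\varrho^TA^\dagger\varrho.$$

This function is definable and smooth, and it vanishes at these ridge points. Up to errors $O(\|\Delta\|^3)$, one step changes

- $\ell$ by $\Delta^T(I+H/2)\Delta$,
- $\|g\|^2$ by $\Delta^T(2H+H^2+H'[g])\Delta$, since $g^TH\Delta=\Delta^TH\Delta$,
- $\varrho^TA^\dagger\varrho$ by $\Delta^TM\Delta$, by (6).

Consequently, as $y$ approaches such a ridge point,

$$\Psi^+-\Psi=\Delta^T(A-M)\Delta+o(\|\Delta\|^2)=2\Delta^TS\Delta+o(\|\Delta\|^2).\tag{11}$$

Let $K_t=\{y\in K:\operatorname{dist}(\ell(y),\mathcal B)\ge t\}$. By compactness and (11), for each $t>0$ there is $\eta\in(0,1]$ such that $y\in K_t$ and $\|\varrho\|\le\eta$ imply $\Psi^+-\Psi\ge\eta\|\Delta\|^2$. The supremum of such $\eta$ is definable in $t$, so we may take $\eta=t^a$ for small $t$ and some $a>0$. In the same way, there is $b\ge a+1$ such that $y\in K_t$ and $\|\varrho\|\le t^b$ imply $|\Psi|\le t^{3a+1}$.

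Choose $t$ by $t^b=\epsilon(1+\sup_K\|S\|)$. By (2), the iterates outside $K_t$ contribute $O(t+\epsilon^2)$ to $E(\epsilon)$. The indices with $y_j\in K_t$ and $\|\varrho(y_j)\|\le t^a$ form $O(t^{-2a})$ intervals, since $\ell$ is monotone and only $O(t^{-2a})$ steps have $\|\varrho\|>t^a$.

In each interval, sum $\Psi^+-\Psi\ge t^a\|\Delta\|^2$ between the first and last steps of length at most $\epsilon$. The interval contributes at most $2t^{2a+1}+\epsilon^2$. Thus $E(\epsilon)=O(t)=O(\epsilon^{1/b})$, and (4) applies. □

### Proof of Proposition 2

We may assume $p>1$. Choose $k$ with $(2-p)(k-1)\ge3$, and realize the $k$-jet of (9) with $\kappa=0$. The resulting iteration differs from (10) by $O(\|y\|^{k-1})$. Start with $u_1=\epsilon$ and all other coordinates zero.

While $\|u\|\le2\epsilon$ and $\|y\|\le C_1\epsilon^{2-p}$, each step changes $|u_1|$ by $O(\epsilon^3)$ and increases $\|u'\|$ by at most $O(\epsilon^3)$. For small $\epsilon$, it moves $(w,v)$ by at most $C_0\epsilon^2$, with $C_0$ independent of $C_1$. Taking $C_1$ large, both bounds therefore persist for $\lceil\epsilon^{-p}\rceil$ steps. During these steps $u_1$ alternates in sign and $|u_1|=(1+o(1))\epsilon$, so each step has length at least $\epsilon$. □

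### Proof of Proposition 3

Near a suitable double eigenvalue, an SCMS step acts as an angle-doubling map on small circles. By choosing the initial angle, we will control the radius and keep the run near the double eigenvalue.

*Step 1: the limiting system.* For $0<\gamma<1/2$, consider the following map on triples $(\beta,b,Y)$, with $\beta\in\mathbb R/2\pi\mathbb Z$, $b\in\mathbb C$, $|b|\le2$ and $Y\in\mathbb R\times\mathbb C$:

$$\beta^+=-2\beta,\qquad b^+=\gamma b+s,\qquad Y^+=Y+h(\beta,b),\tag{12}$$

where $s=e^{i\beta}$ and

$$h=\Big(\operatorname{Re}\big(\bar b(s^+-s)\big),\ \ b(s^+-s)+\tfrac12s(b^+-b)\Big).$$

Over a periodic orbit of $\beta$, the variable $b_j$ approaches $\sum_{k\ge0}\gamma^ks_{j-1-k}$. With brackets denoting orbit averages, substitution gives

$$\begin{aligned}\langle h_1\rangle&=\gamma\langle\cos9\beta-\cos3\beta\rangle+O(\gamma^2),\\ \langle h_2\rangle&=\langle e^{5i\beta}-\tfrac32e^{-i\beta}+\tfrac12e^{2i\beta}\rangle+O(\gamma).\end{aligned}$$

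Rotating an orbit by $2\pi/3$ preserves $\langle h_1\rangle$ and multiplies $\langle h_2\rangle$ by $e^{4\pi i/3}$. The orbits of $2\pi/9$ and $2\pi/27$ consist of their multiples by integers congruent to $1$ modulo $3$, so they are invariant under this rotation. The averages are as follows.

| Orbit of | $\langle h_1\rangle$ | $\langle h_2\rangle$ |
|---|---|---|
| $2\pi/9$ | $3\gamma/2+O(\gamma^2)$ | $0$ |
| $2\pi/27$ | $-\gamma/2+O(\gamma^2)$ | $0$ |
| $2\pi/5+2\pi k/3$, $k=0,1,2$ | $O(\gamma)$ | $e^{4\pi ik/3}\,(5/4+O(\gamma))$ |

Fix a small $\gamma$. Every unit vector has negative inner product with one of these five averages, and by compactness this holds with a uniform margin.

Let $I=[\pi/4,\pi/2]$ and $I'=[\pi/6,7\pi/12]$. For each of the five orbits, choose an interior point of $I$ that eventually lands on it. For large $m$, there is a closed interval $I_k\subset I$ within $O(2^{-m})$ of this point that is mapped bijectively onto $I'$ in $m$ steps. For $\beta\in I_k$ and $|b|\le2$, these steps change $Y$ by $m\langle h\rangle+O(1)$, because the deviations from the periodic orbit are bounded by geometric series.

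Fix $m$ so large that, for every unit vector $e$, all the changes of $Y$ belonging to some $I_k$ have inner product at most $-2$ with $e$. The interval $I'$ contains no fixed point of $\beta\mapsto-2\beta$. Hence $|s^+-s|$ is bounded below during these $m$ steps.

Put $L=1+4\sup\|Dh\|$, and fix $R$ large enough for the following property.

**(P)** For each set of diameter at most $L$ in $\{\|Y\|\le R\}$ there is $k$ such that every change belonging to $I_k$ carries the set into $\{\|Y\|\le R-1\}$.

If the set has a point of norm at least $R/2$, take $e$ in its direction. Norms then decrease by at least $2-O(1/R)$. Otherwise any $k$ works.

When $d<4$ we omit the second components of $Y$ and $h$.

*Step 2: the model function.* Write $y=(\xi,\eta,\zeta,w,z,v)$, where $\xi,\eta,z\in\mathbb C$, $\zeta\in\mathbb R^{D-d-3}$, $w\in\mathbb R$, and $v$ holds the remaining coordinates. When $d<4$, omit $z$ and the terms containing it. For $\alpha>0$ let

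$$\begin{aligned}G_0={}&-\tfrac12|\xi|^2-|\eta|^2-\|\zeta\|^2+\tfrac16\operatorname{Re}\xi^3-\alpha^{-1}\operatorname{Re}(\bar z\xi\eta)\\&+w\big(|\xi|^2-2\alpha\operatorname{Re}(\bar\xi\eta)+(1-\gamma)|\eta|^2+\|\zeta\|^2-\operatorname{Re}(z\xi)\big).\end{aligned}$$

We consider $\ell=w+\tau G$ up to a constant, with $G$ near $G_0$ and $\tau>0$ small. The step is the projection of $g=\nabla w+\tau\nabla G$ onto eigenvectors of $\nabla^2G$. This description also makes sense at $\tau=0$.

The Hessian of $G_0$ at $0$ has eigenvalue $-2$ in the $(\eta,\zeta)$ directions, $-1$ in the $\xi$ plane, and $0$ elsewhere. Let $\mathcal L(y)$ and $\mathcal E(y)$ be the invariant subspaces of $\nabla^2G(y)$ for the eigenvalues near $-2$ and $-1$, and put $\mathcal H=\mathcal L\oplus\mathcal E$. Projecting the corresponding coordinate vectors onto $\mathcal L$ and $\mathcal E$ and orthonormalizing gives smooth frames. Let $u_\xi,u_\eta,u_\zeta$ be the components of $g$ in these frames.

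On $\mathcal E\cong\mathbb C$, write the Hessian form as $e\mapsto c(y)|e|^2+\operatorname{Re}(X_1(y)e^2)$. If $X_1\ne0$ there is an eigengap, and the step has components

$$(\Pi u_\xi,\ u_\eta,\ u_\zeta),\tag{13}$$

where $\Pi$ projects onto the real line through a unit number $e$ with $e^2=-\bar X_1/|X_1|$. In particular,

$$X_1-2\Pi X_1=-e^2\bar X_1=\bar X_1^2/|X_1|.\tag{14}$$

Define $X=(X_1,X_2,X_3)$ by $u_\eta=\alpha X_1-(1-\gamma)X_2$ and $u_\zeta=-X_3$.

Take $G=G_0$ and $\tau=0$ for the moment. By first-order perturbation theory, the frame vector belonging to a coordinate $a$, with eigenvalue $\lambda_a$ at $0$, has component $\partial_a\partial_{a'}G_0/\lambda_a+O(\|y\|^2)$ along each coordinate $a'$ among $(w,z,v)$. Up to $O(\|y\|^2)$, we therefore have

$$\begin{gathered}X=(\xi,\eta,\zeta),\qquad u_\xi=-2\xi+2\alpha\eta+\bar z,\\ dz=\alpha^{-1}\big(\eta\,d\xi+\tfrac12\xi\,d\eta\big)+w\,d\bar\xi\quad\text{on }\mathcal H.\end{gathered}\tag{15}$$

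*Step 3: slow coordinates.* Return to general $(G,\tau)$ near $(G_0,0)$. The differential $dX$ is invertible on $\mathcal H$. For a smooth function $\psi$, define $B_\psi$ by $d\psi=B_\psi\,dX$ on $\mathcal H$, and put $\tilde\psi=\psi-B_\psi X$. At points where $X=0$, the differential of $\tilde\psi$ vanishes on $\mathcal H$. Set $W=(\tilde w,\tilde v)$.

Suppose $d\ge4$. In the model, the conjugate of $\tilde u_\xi$ has differential $dz$ at $0$. So there is a quadratic map $q$ such that

$$U=\overline{\tilde u_\xi}-q(X)$$

agrees with $z$ to second order on the subspace $\mathcal H(0)$. We keep this $q$ for all $(G,\tau)$. The functions $(X,U,W)$ are local coordinates.

Use Lemma 2 to realize the 6-jet of $w+\tau G_0$ at $0$. By the implicit function theorem, every nearby data set has a point $p$ near $0$ with $X(p)=0$ and $U(p)=0$. At that point, the 6-jet of $G=(\ell-w)/\tau$ is close to that of $G_0$ at $0$.

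Suppose $d<4$. Now $G_0$ is invariant under multiplication of $(\xi,\eta)$ by $e^{2\pi i/3}$. Realize the same jet, and adjoin the two rotated copies of the data. This preserves the jet and makes $\ell$ invariant. On $\{\xi=\eta=0\}$, symmetry forces $X_1=u_\xi=u_\eta=0$.

The manifold $\{\xi=\eta=0,\ u_\zeta=0\}$ is thus contained in $\{X=0\}$. Both have dimension $d-1$, so they coincide near $p=0$. Hence $u_\xi$ vanishes on $\{X=0\}$, and $\tilde u_\xi$ vanishes there together with its differential. In this case the coordinates are $(X,W)$, and $U$ is omitted.

*Step 4: rescaling.* For a scale $a>0$ write

$$X_1=a\,e^{\alpha^2Y_1+i\beta},\qquad X_2=a\alpha b,\qquad X_3=at,\qquad U=a^2Y_2.$$

Restrict $(b,t,Y)$ to a fixed bounded set, large enough for the $m$-step orbits of Step 1 that start with $\|Y\|\le R$. By (13), $\Delta/a$ is a smooth function of $(\beta,b,t,Y,W,a)$, including at $a=0$. So are $(U^+-U)/a^2$ and $(W^+-W)/a^2$, because $dU$ and $dW$ vanish on $\mathcal H$ where $X=0$. In particular,

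$$W^+-W=O(a^2).\tag{16}$$

At $a=0$ and $W=W(p)$, the rescaled map depends continuously, in the $C^1$ norm, on $\tau$ and the 6-jet of $G$ at $p$. For the model, (13)–(15) show that, with $\sigma=X_1/a$, it is

$$\begin{gathered}\sigma^+=\bar\sigma^2/|\sigma|+2\alpha^2\Pi b,\qquad b^+=\gamma b+\sigma,\qquad t^+=0,\\ Y_2^+=Y_2+b(\sigma^+-\sigma)+\tfrac12\sigma(b^+-b).\end{gathered}$$

The first equation and (14) give

$$|\sigma^+|^2=|\sigma|^2+2\alpha^2\operatorname{Re}\big(\bar b(\sigma^+-\sigma)\big)+O(\alpha^4).$$

Thus, as $\alpha\to0$, this map tends in $C^1$ to (12) together with $t^+=0$.

Choose $\alpha$ small, then $\tau$, then the neighborhood of the data when $d\ge4$. For each resulting data set, choose $\delta$ small last. Use the scale $a_j$ at time $j$. Then $a_j\le\sqrt\delta$, and passing from $a_j$ to $a_{j+1}$ changes $(b,t,Y)$ by $O(\delta/\alpha^2)$ in $C^1$. By (16), $W$ moves by $O(\delta)$ in total.

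Measure tangent vectors in the $W$ directions in units of $a_j$. With these choices, every step and its derivative are as close as we wish to those of (12), extended by $t^+=0$ and $W^+=W$.

*Step 5: choosing the initial point.* Call a $C^1$ arc *admissible* at time $j$ if it is a graph over $\beta\in I$, satisfies $|b|\le2$, $\|t\|\le1$ and $\|Y\|\le R$, and has derivatives with respect to $\beta$ bounded by

$$|b'|\le1,\qquad\|t'\|\le1,\qquad\|W'\|\le a_j,\qquad\|Y'\|\le L.$$

The limiting map doubles lengths in $\beta$. It therefore replaces these four bounds by $(1+\gamma)/2$, $0$, $a_j/2$ and $L/2+\sup\|Dh\|$. All are strict improvements, so the true steps preserve the derivative bounds. They also preserve the bounds on $b$ and $t$.

The values of $Y$ on an admissible arc have diameter at most $L$. Choose $k$ by (P), and apply $m$ true steps to the part of the arc over $I_k$. By Step 4, the image is a graph over an interval containing $I$, and it has $\|Y\|\le R$. So a closed subarc is mapped onto an arc that is admissible at time $j+m$.

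Start at time $1$ with the arc $b=0$, $t=0$, $Y=0$, $W=W(p)$, and repeat this construction. The surviving initial points form a nested sequence of nonempty compact sets. Take $y_1$ in their intersection.

Along its run $X_1\ne0$, so there is always an eigengap. By (13), $\|\Delta_j\|=O(a_j)$. The lower bound on $|s^+-s|$ from Step 1 gives $|X_1(y_{j+1})-X_1(y_j)|\ge ca_j$, and hence $\|\Delta_j\|\ge c'a_j$. Finally, $X$ and $U$ tend to zero and $W$ converges by (16), so the run converges. □

### Proof of Corollary 1

For (i), the upper bound is (3). For the lower bound take $a_j=2C\epsilon(1-B\epsilon^2)^j$, with $B$ so large that $\sum_ja_j^2\le\delta$. For small $\epsilon$, Proposition 3 gives a run whose first $c\epsilon^{-2}$ steps have length at least $\epsilon$.

Suppose next that $a_j>0$, $\sum_ja_j^2<\infty$ and $a_{j+1}/a_j\to1$. Applying Proposition 3 to $2Ca_{j+j_0}$, with $j_0$ large, gives a run with $\|\Delta_j\|\ge a_j$ for all large $j$. For any nonzero square-summable sequence $b_k$, these conditions hold for

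$$a_j^2=2\sum_kb_k^2\min(1/k,\ k/j^2).$$

If $b_k$ is positive and nonincreasing, then $a_j\ge b_j$. Together with (3), this proves (ii).

In general $\sum_{i\ge j}a_i^2\ge\sum_{k\ge j}b_k^2$. Choose $b_k$ so that the last sum is a large constant times $\sup_{i\ge j}r_i$. Then (2) proves (iii). □

### Proof of Proposition 4

Every run is bounded, so we may take $K$ to be a ball. Let $V$ be a subspace with orthogonal projection $P_V$. On any translate $a+V$, the function $\ell$ has finitely many critical points in $K$, as in [11]. Indeed, they satisfy $y=a+P_V(y+g-a)$, so Lemma 1 excludes an arc of them.

The definable sets

$$F_{a,t}=\{y\in K\cap(a+V):\|P_Vg(y)\|\le t\}$$

have a uniformly bounded number of components. The diameters of these components tend to zero with $t$, uniformly in $a$. Otherwise a Hausdorff limit would be an infinite connected set of critical points on one translate.

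Hence the supremum over $a$ of the lengths of intervals contained in coordinate projections of $F_{a,t}$ tends to zero. This supremum is definable in $t$. Consequently, for some $\nu>0$,

$$\text{every component of }F_{a,t}\text{ has diameter at most }Ct^\nu.\tag{17}$$

We now use induction on the number of projections, as is done for random products of projections in [18]. The claim is that there are $C$ and $\theta,\delta\in(0,1/2]$ such that every finite run in $K$, of energy $e$, satisfies

$$\text{diameter}\le Ce^\theta,\qquad E(\epsilon)\le C\epsilon^\delta\quad(0<\epsilon\le1).\tag{18}$$

This is trivial for the empty family. Assume it for all proper subfamilies of $\mathcal T$, with common constants. Let $V$ be the sum of the ranges of the projections in $\mathcal T$. Each run lies in one translate $a+V$.

Cut the run into consecutive blocks, ending a block as soon as every member of $\mathcal T$ has been used in it. An incomplete block may remain at the end. The induction hypothesis applies to this remainder, and to each complete block without its last step. So a block of energy $e'$ has diameter at most $Ce'^\theta$ and contributes at most $C\epsilon^\delta$ to $E(\epsilon)$.

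For each $T\in\mathcal T$, a complete block contains a point where $\|Tg\|\le\sqrt{e'}$. The function $g$ is Lipschitz, and $\|P_Vg\|\le C\sum_T\|Tg\|$. Therefore the polygonal path of the block lies in $F_{a,Ce'^\theta}$.

The union of the complete blocks is connected and lies in $F_{a,Ce^\theta}$. By (17), the first bound in (18) follows, with a possibly smaller exponent.

For the second bound put $e_0=\epsilon^{\delta/2}$. There are $O(1/e_0)$ blocks of energy greater than $e_0$. With the remainder, they contribute $O(\epsilon^{\delta/2})$. The other blocks lie in $F_{a,Ce_0^\theta}$, whose image under $\ell$ has measure $O(e_0^{\theta\nu})$ by (17). These blocks traverse nonoverlapping intervals of values of $\ell$, so by (2) their total energy is $O(e_0^{\theta\nu})$. This completes the induction.

The energies of the tails of an infinite run tend to zero, so the first bound in (18) shows that the run is a Cauchy sequence. The second bound and (4) give the estimate for $N_K$. □
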